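# Gardner's Entropy Is the Thermodynamic Cost of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neuron that stores information in its synapses has to dissipate heat. We determine how much for a large perceptron learning random labels, minimising over all learning algorithms, including those with feedback or an auxiliary memory. The optimal trade-off between cost and errors is given by the Gardner–Derrida free energy. For vanishing error, the minimal cost is minus the logarithm of Gardner's volume. It strictly exceeds the information learnt and diverges at the storage capacity. The perceptron rule with weight decay approaches this minimum in a time that does not grow with the number of synapses.

---

*Introduction.* – Living systems pay for what they learn. Synapses are small and noisy, and changing their strengths consumes free energy. Stochastic thermodynamics [1,2] makes it possible to weigh this expense against the information gained. Goldt and Seifert [3] did so for a neuron learning random labels and showed that the information never exceeds the cost. A single synapse can saturate their bound, but a large network trained with Hebb's rule falls short of it. They left open how efficient algorithms with feedback or memory can be, and what can be deduced about an algorithm by optimising its efficiency. Later work has extended the bound to learning a rule [4], sharpened it for steady information flows [5] and compared it with simulated physical networks [6]. To our knowledge, the optimum over all algorithms has remained unknown.

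An older approach to learning ignores dynamics and energy altogether. Gardner [7] asked what fraction of weight space solves a given task, and Gardner and Derrida [8] extended this question to solutions with errors. Here we prove that their geometric quantities are exactly the minimal thermodynamic cost of learning.

*Learning task and model.* – We work in the setting of Ref. [3], with $k_{\rm B}T=1$. A neuron with weights $\omega\in\mathbb R^N$ receives $P=\lfloor\alpha N\rfloor$ samples $\xi^\mu\in\{\pm1\}^N$, which form the rows of a matrix $\Xi$. The entries of $\Xi$ and the true labels $y^\mu=\pm1$ are independent and unbiased. The predicted labels $\sigma^\mu=\pm1$ relax much faster than the weights, so that

$$p(\sigma^\mu=1|\omega)=\frac1{1+e^{-\mathcal A^\mu(\omega)}},\qquad \mathcal A(\omega)\equiv\frac{\Xi\,\omega}{\sqrt N}.\tag{1}$$

The weights start as independent standard Gaussian variables and obey

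$$\dot\omega=-\omega+f(\omega,y,\Xi,t)+\zeta(t),\qquad\langle\zeta_n(t)\zeta_m(t')\rangle=2\delta_{nm}\delta(t-t').\tag{2}$$

A *learning process* is any choice of a learning force $f$ and a duration for which the entropy balance is well defined. The force on one weight may depend on all the weights, all the samples and all the labels, so any feedback of the neuron's performance is allowed. It may also follow an independent random schedule, as in online learning.

Angled brackets, entropies and informations refer to the labels and the noise at fixed $\Xi$. A statement holds *for typical samples* if it holds on a set of matrices $\Xi$ whose probability tends to one as $N\to\infty$.

The cost of learning introduced in Ref. [3] is

$$\mathcal C\equiv\sum_{n=1}^N\left[\Delta S(\omega_n)+\Delta Q_n\right],\tag{3}$$

where $\Delta Q_n$ is the heat released by the $n$-th weight and $\Delta S(\omega_n)$ is the change of its marginal Shannon entropy. It is the heat of a full cycle in which the neuron learns and each synapse is then reset separately, as cheaply as possible and without access to the labels. We measure performance by the mean number of errors $\mathcal E$ and by the information $\mathcal I$, and the efficiency is $\eta$:

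$$\mathcal E\equiv\sum_\mu p(\sigma^\mu\ne y^\mu),\qquad\mathcal I\equiv\sum_\mu I(y^\mu\!:\!\sigma^\mu),\qquad\eta\equiv\frac{\mathcal I}{\mathcal C}\le1.\tag{4}$$

*Minimal cost of learning.* – The second law gives

$$\mathcal C\ge I(y\!:\!\omega)+\Big[\sum_nS(\omega_n)-S(\omega)\Big].\tag{5}$$

The bracket is the price of correlations between separately operated parts, familiar from the thermodynamics of modular computation [9,10]. It is the reason why $\eta=1$ is out of reach. Independent weights produce correlated predictions for overlapping samples, so independent labels require correlated weights.

To quantify this effect, we introduce the Gardner–Derrida free energy

$$\phi_N(\beta)\equiv-\frac1N\,\mathbb E\ln\int dw\,\exp\big(-\beta\,\#\{\mu:g^\mu\!\cdot w<0\}\big).\tag{6}$$

Here $dw$ is the uniform probability measure on the unit sphere and $g^1,\dots,g^P$ are independent standard Gaussian vectors. The parameter $\beta$ is the price of an error, not the temperature of the bath.

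**Theorem 1.** *Fix $\alpha,\beta,\delta>0$. For typical samples,*

$$\Big|\inf\,(\mathcal C+\beta\mathcal E)-N\phi_N(\beta)\Big|\le\delta N,\tag{7}$$

*where the infimum runs over all learning processes. The lower bound persists if the neuron uses an auxiliary memory that starts independent of labels and weights and whose cost is counted as in (3).*

This is our main result. It holds at every load $\alpha$, also beyond the storage capacity, and makes no assumption of replica symmetry. The large-$N$ limit of (6) can be obtained from the recent variational formula for the spherical perceptron [11] by smoothing the step, but our proofs do not use that formula.

The closest earlier arguments concern a prior on the weights that is fixed before the samples are drawn. For Gaussian samples, averaging over rotations compares such a prior with the sphere. This idea goes back to Krauth and Mézard [12] and was used rigorously in Ref. [13]; variational bounds for general fixed priors appear in Ref. [14]. It does not apply directly here, because the algorithm chooses the distribution of every synapse *after* seeing the samples. These distributions may be discrete, heavy-tailed or spread over arbitrarily many scales, and their means can imitate sample-dependent thresholds. The content of Theorem 1 is that none of this freedom helps. The proofs are given in the Supplemental Material.

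Theorem 1 has an explicit consequence. Let $S(\epsilon)$ be the binary entropy, with $0<\epsilon<1/2$, and let $\delta>0$. For typical samples, every process with $\mathcal E\le\epsilon P$ obeys

$$\frac{\mathcal C}N\ge\alpha\left[\ln2-S(\epsilon)\right]+\frac{x-\ln(1+x)}8-\delta,\qquad x\equiv\frac{4\alpha}\pi(1-2\epsilon)^2.\tag{8}$$

The first term is the information per weight as evaluated for large networks in Ref. [3]. The second term is a strictly positive excess that no algorithm avoids.

*Learning without errors.* – Let $z$ be a standard Gaussian variable and $H(x)\equiv p(z>x)$. We define Gardner's entropy at margin $k\ge0$, with the sign that makes it positive, as

$$G(\alpha,k)\equiv\sup_{0\le q<1}\left\{-\alpha\,\mathbb E\ln H\!\left(\frac{z\sqrt q+k}{\sqrt{1-q}}\right)-\frac q{2(1-q)}-\frac{\ln(1-q)}2\right\},\tag{9}$$

and write $G(\alpha)\equiv G(\alpha,0)$. For $\alpha<2$, the weights that classify all samples correctly typically fill a fraction $e^{-NG(\alpha)+o(N)}$ of the sphere [7,15,16].

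Consider the following protocol for the total force $F=-\omega+f$. For $0\le t\le\tau$, we soften the potential,

$$F=\left(\dot r/r-r^{-2}\right)\omega,\qquad r(t)=1+(\Omega-1)t/\tau,\tag{10}$$

which widens the distribution of each weight by a factor $\Omega\ge1$. For $\tau\le t\le2\tau$, we ramp up the learning rate to a value $\nu$,

$$F=-\frac\omega{\Omega^2}+\nu\,\frac{t-\tau}\tau\,\frac1{\sqrt N}\sum_\mu y^\mu\xi^\mu\,p(\sigma^\mu\ne y^\mu|\omega).\tag{11}$$

This is the batch perceptron rule [17] for a noisy neuron, with weight decay. Each sample makes a Hebbian contribution in proportion to how often the neuron gets it wrong.

**Theorem 2.** *Let $\alpha<2$ and $\delta>0$.*

*(a) There is an $\epsilon>0$ such that, for typical samples, every process with $\mathcal E\le\epsilon P$ or $\mathcal I\ge(1-\epsilon)P\ln2$ has $\mathcal C\ge N[G(\alpha)-\delta]$. For $\alpha\ge2$, the same holds with any constant in place of $G(\alpha)$.*

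*(b) For every $\epsilon>0$ there are $\Omega,\nu,\tau$, independent of $N$, such that for typical samples the protocol (10, 11) has $\mathcal E\le\epsilon P$ and $\mathcal C\le N[G(\alpha)+\delta]$.*

By Fano's inequality, $\mathcal E\le\epsilon P$ with $\epsilon\le1/2$ implies $\mathcal I\ge P[\ln2-S(\epsilon)]$. Taking first $N\to\infty$ and then $\epsilon\to0$, the optimal efficiency of a neuron that learns its task is therefore

$$\eta^*(\alpha)=\frac{\alpha\ln2}{G(\alpha)}\quad(\alpha<2),\qquad\eta^*(\alpha)=0\quad(\alpha\ge2).\tag{12}$$

Expanding (9) at small $q$ shows that $\eta^*<1$ for all $\alpha>0$, with $\eta^*=1-\alpha/(\pi^2\ln2)+O(\alpha^2)$. The trial value $q=1/2$ gives $\eta^*(1)<0.82$. The trial value $q=\alpha/2$, together with $-\ln H(x)\ge x_+^2/2$, gives

$$G(\alpha)\ge-\tfrac12\ln(1-\alpha/2)-\alpha/4.\tag{13}$$

Close to capacity the cost per weight thus diverges, although each weight stores less than two bits about the labels.

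*Conclusion and perspectives.* – We have determined the minimal thermodynamic cost of learning random labels with a perceptron. Gardner's entropy, originally a measure of volume, is the least heat per synapse of a cycle of learning and forgetting. The perceptron rule attains it, and no other feedback, memory or distribution of synaptic strengths does better.

Several questions remain. At a finite error rate, the protocol that attains (7) may need a time that grows with $N$, and the best trade-off at a prescribed duration is unknown. We have also optimised the number of errors rather than $\mathcal I$, and the two problems may differ when errors are frequent. Finally, it would be interesting to know whether the volume of solutions also sets the cost for networks with hidden layers.

---

# Supplemental Material

In section I, we reduce the lower bound to a static inequality. Section II collects properties of the spherical perceptron, and section III proves the static inequality. Section IV constructs optimal protocols, and section V derives Theorem 2(a) and eq. (8).

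We write $D(\cdot\|\cdot)$ for relative entropy, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Unless stated otherwise, $c$ denotes constants that depend only on $\alpha$ and $\beta$. For typical samples, $\|\Xi\|\le c\sqrt N$.

Besides Pinsker's inequality and the Gibbs variational principle, we use three standard facts [18,19].

- **Bounded differences.** If each of $n$ independent variables can change $F$ by at most $a$, then $F$ is sub-Gaussian with variance proxy $na^2/4$.
- **Gaussian concentration.** An $a$-Lipschitz function of standard Gaussian variables is sub-Gaussian with variance proxy $a^2$.
- **Lindeberg's replacement.** Replacing $n$ independent unbiased signs by standard Gaussian variables changes $\mathbb EF$ by at most $n\max_i\sup|\partial_i^3F|$.

We also use Gardner's formula, in the following form. Let $k\ge0$ and $\alpha\,\mathbb E(z+k)_+^2<1$. Let $\Theta(k)$ be the fraction of the sphere $|w|^2=N$ on which $y^\mu\mathcal A^\mu(w)\ge k$ for all $\mu$. Then $G(\alpha,k)$ is finite and

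$$N^{-1}\ln\Theta(k)\to-G(\alpha,k)\quad\text{in probability}.\tag{S1}$$

For binary samples this is Theorem 3 of Ref. [15]. For Gaussian samples, where we need only $k=0$, see chapter 8 of Ref. [16] and the statement in Theorem 3 of Ref. [13].

## I. The cost as a relative entropy

Let $p_0$ be the uniform law of the labels. For any joint law $p$ of $(y,\omega)$, with marginals $p_y$ and $p_n$, we define

$$K(p)\equiv D\big(p\,\|\,p_0\otimes p_1\otimes\dots\otimes p_N\big),\qquad U(p)\equiv D(p_y\|p_0).\tag{S2}$$

Applying a function to each weight separately cannot increase $K$. Replacing the $p_n$ in (S2) by other probability measures cannot decrease it. If $U(p)=0$, then $K(p)=\sum_nS(\omega_n)-S(\omega|y)$, which is the right-hand side of (5).

Initially, the weights are independent of each other and of the labels. With $p$ the final law, we hence have

$$\mathcal C=K(p)+\Sigma,\qquad\Sigma\equiv\Delta S(\omega|y)+\sum_n\Delta Q_n\ge0.\tag{S3}$$

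Here $\Sigma$ is the mean entropy production at fixed labels [1]. If the force follows a random schedule, we apply the second law at fixed schedule and use that conditioning lowers entropy. If there is an auxiliary memory, (S3) holds for the enlarged system, and discarding the memory cannot increase $K$. In all cases $\mathcal C\ge K(p)$.

For a vector of thresholds $\theta\in\mathbb R^P$, let

$$e_\theta(y,\omega)\equiv\#\{\mu:\ y^\mu\ne{\rm sgn}(\mathcal A^\mu(\omega)+\theta^\mu)\},\qquad{\rm sgn}(0)\equiv1.$$

**Proposition.** *Fix $\alpha,\beta,\delta>0$. For typical samples, every $\theta\in\mathbb R^P$ and every law $p$ with $U(p)=0$ obey*

$$K(p)+\beta\langle e_\theta\rangle\ge N[\phi_N(\beta)-\delta].\tag{S4}$$

The read-out (1) is obtained by drawing the $\theta^\mu$ independently from the logistic distribution. Averaging (S4) over $\theta$ therefore proves the lower bound in Theorem 1.

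## II. Thresholds do not help the spherical perceptron

For a measurable potential $u:\mathbb R\to[-\beta,0]$ and a fixed $b\in\mathbb R^P$, let

$$Z_b[u]\equiv\int dw\,\exp\sum_\mu u\big(y^\mu(g^\mu\!\cdot w+b^\mu)\big).$$

In this section $\mathbb E$ averages over the Gaussian samples and over uniform labels. For the step $u_0(s)\equiv-\beta\,\mathbf 1\{s<0\}$ we have $\mathbb E\ln Z_0[u_0]=-N\phi_N$. Jensen's inequality gives $0\le N\phi_N\le\beta P/2$.

**Lemma 1.** *For all $b$ and all such potentials $u,\tilde u$,*

*(a)* $\ |\mathbb E\ln Z_b[u]-\mathbb E\ln Z_b[\tilde u]|\le Pe^\beta\int|u-\tilde u|$,

*(b)* $\ \mathbb E\ln Z_b[u_0]\le-N\phi_N$.

*Proof.* We change one sample at a time. Let $\langle\cdot\rangle$ be the Gibbs average defined by the other samples, which is independent of the selected sample $g$ and its label.

For (a), we have $|\ln\langle e^u\rangle-\ln\langle e^{\tilde u}\rangle|\le e^\beta\langle|u-\tilde u|\rangle$. For each $w$, the variable $g\cdot w$ has a density bounded by one, and the claim follows.

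For (b), put $\chi\equiv\tanh(\beta/2)$. By (a), it suffices to show that $b=0$ maximises $\mathbb E\ln Z_b[u]$ for the smoothed steps

$$e^{u(s)}=\tfrac12(1+e^{-\beta})\,[1+\chi\,\varphi(s)],\qquad\varphi(s)\equiv{\rm erf}\big(s/(\sqrt2\,a)\big),$$

and then to let $a\to0$. After averaging over the label, the selected threshold $b\in\mathbb R$ enters only through $\frac12\mathbb E\,\psi(Y_b)$, where

$$Y_b(g)\equiv\langle\varphi(g\cdot w+b)\rangle,\qquad\psi(Y)\equiv\ln(1-\chi^2Y^2).$$

This expression is even in $b$, so we may take $b\ge0$. Its derivative is given by

$$\partial_b\,\mathbb E\,\psi(Y_b)=\big\langle\mathbb E\left[\varphi'(g\cdot w+b)\,\psi'(Y_b(g))\right]\big\rangle.$$

Fix $w$. Weighting the law of $g$ with the Gaussian factor $\varphi'(g\cdot w+b)$ yields $g=\tilde g-bw/(1+a^2)$, where $\tilde g$ is a centred Gaussian vector. For every unit vector $w'$,

$$g\cdot w'+b=\tilde g\cdot w'+b\left(1-\frac{w\cdot w'}{1+a^2}\right)\ge\tilde g\cdot w'.$$

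Hence $Y_b(g)\ge Y_0(\tilde g)$. Since $\psi'$ decreases, $\psi'(Y_b(g))\le\psi'(Y_0(\tilde g))$. The last function is odd in $\tilde g$ and has mean zero, so the derivative is nonpositive. ∎

A similar conditioning is used for maxima of Gaussian processes of unit variance [20].

## III. Derivation of inequality (S4)

### A. Bounded, weakly correlated weights

Fix an integer $M$. We call a law $\pi$ of $(y,z)$ on $\{\pm1\}^P\times[-M,M]^N$ *regular* if each $z_n$ takes at most $M$ values and

$$\langle z_n\rangle=0,\qquad\sum_n\langle z_n^2\rangle=N,\qquad\sum_{n\ne n'}I(z_n\!:\!z_{n'})\le N^{7/4}.$$

**Lemma 2.** *Fix $M$ and $\rho>0$. For typical samples, all regular $\pi$ and all $b\in[-N,N]^P$ obey*

$$K(\pi)+\beta\langle\tilde e\rangle\ge N\phi_N-c\rho N-\beta\sqrt{P\,U(\pi)/2}-o(N),\tag{S5}$$

*where $\tilde e\equiv\#\{\mu:y^\mu(\mathcal A^\mu(z)+b^\mu)<-\rho\}$ and $o(N)$ is uniform in $\pi$ and $b$.*

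The idea is to let many copies of the neuron share the same marginals and thresholds. The freedom to adapt these to the samples is then negligible per copy.

*Proof.* Constants in $O(\cdot)$ may depend on $M$ and $\rho$. Choose a smooth increasing function $u$ that equals $-\beta$ on $(-\infty,-3\rho]$ and $0$ on $[-2\rho,\infty)$.

*Discretisation.* Round $z$ and $b$ towards zero to multiples of $1/N$. This moves each $\mathcal A^\mu(z)+b^\mu$ by less than $\rho$ for large $N$. The rounded variables therefore satisfy $\sum_\mu u(y^\mu(\mathcal A^\mu+b^\mu))\ge-\beta\tilde e$.

Next, round the probabilities in each marginal of the rounded $z$ upwards to multiples of $1/N$. The product $q$ of the resulting measures dominates the product of the marginals and has total mass at most $e^M$. All pairs $(q,b)$ obtained in this way lie in a deterministic family $\mathcal F$ with $\ln|\mathcal F|=O(N\ln N)$.

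*Copies.* Draw $\ell\equiv\lceil\ln^2N\rceil$ independent copies $(y^a,z^a)$ of the rounded variables. Write $Y=(y^1,\dots,y^\ell)$, and let $X$ be the $N\times\ell$ matrix with columns $z^a$.

By regularity and Pinsker's inequality, every entry of $X^TX/N-\mathbb 1$ has mean square $O(N^{-1/8})$. Hence $X$ lies with probability $1-o(1)$ in the rotation-invariant set

$$\mathcal O\equiv\{X:\ \|X^TX/N-\mathbb 1\|\le N^{-1/20}\}.$$

We define

$$W(X)\equiv\sum_{a,\mu}u\big(y^{a,\mu}(\mathcal A^\mu(z^a)+b^\mu)\big)\quad\text{for }X\in\mathcal O,$$

and $W(X)\equiv-\beta P\ell$ otherwise. We further set

$$Z_{q,b}\equiv\int q^{\otimes\ell}(dX)\,e^{W(X)},\qquad\mathcal Z(\Xi,Y)\equiv\sum_{(q,b)\in\mathcal F}Z_{q,b}.$$

The Gibbs variational principle at fixed $Y$ gives $\ell K(\pi)\ge\langle W\rangle-\langle\ln\mathcal Z\rangle$. Moreover, $\langle W\rangle\ge-\beta\ell\langle\tilde e\rangle-o(\ell N)$.

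Each of the $\ell P$ labels changes $\ln\mathcal Z$ by at most $\beta$, and the law of $Y$ has relative entropy $\ell U(\pi)$ with respect to the uniform law. By bounded differences and the variational principle,

$$\langle\ln\mathcal Z\rangle\le\mathbb E_Y\ln\mathcal Z+\beta\ell\sqrt{P\,U(\pi)/2},$$

where $\mathbb E_Y$ refers to uniform labels. It remains to show that, for typical samples,

$$\mathbb E_Y\ln\mathcal Z\le-\ell N(\phi_N-c\rho)+o(\ell N).\tag{S6}$$

The left-hand side no longer involves $\pi$.

*Gaussian samples.* One row of $\Xi$ changes $\mathbb E_Y\ln\mathcal Z$ by at most $\beta\ell$. We may thus replace this quantity by its mean over $\Xi$, with an error $o(\ell N)$ for typical samples.

For $j\le3$, the $j$-th derivative of $W$ with respect to one entry of $\Xi$ is $O(\ell N^{-j/2})$. The third derivative of $\ln\mathcal Z$ is therefore $O(\ell^3N^{-3/2})$. Lindeberg's replacement lets us take $\Xi$ Gaussian, with a further error $O(\ell^3\sqrt N)$.

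*Removing the sum over $\mathcal F$.* For $X\in\mathcal O$, the gradient of $W$ with respect to $\Xi$ has the form $\Gamma X^T/\sqrt N$, where $\Gamma$ is a $P\times\ell$ matrix with bounded entries. Since $\|X\|\le\sqrt{2N}$, its Frobenius norm is $O(\sqrt{\ell N})$. Outside $\mathcal O$ the gradient vanishes.

Gaussian concentration in $\Xi$ and bounded differences in $Y$ now show that each $\ln Z_{q,b}$ is sub-Gaussian with variance proxy $O(\ell N)$. Consequently,

$$\mathbb E\ln\mathcal Z\le\max_{\mathcal F}\mathbb E\ln Z_{q,b}+\ln|\mathcal F|+O\big(\sqrt{\ell N\ln|\mathcal F|}\big)=\max_{\mathcal F}\mathbb E\ln Z_{q,b}+o(\ell N).$$

*Rotations.* Let $O$ be a uniformly random orthogonal matrix. Let $X'$ have independent columns that are uniform on the sphere of radius $\sqrt N$. Then $X'\in\mathcal O$ with probability at least $1/2$.

In the polar decomposition of $X'$, the orthonormal frame is uniform and independent of $X'^TX'$. For a fixed $X\in\mathcal O$, we can therefore couple $OX$ and $X'$ so that they share their frame. When $X'\in\mathcal O$, their Frobenius distance is then at most $2N^{-1/20}\sqrt{\ell N}$. It follows that

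$$\mathbb E_O\,e^{W(OX)}\le2\exp\!\big(O(\ell N^{-1/20}\sqrt P\,\|\Xi\|)\big)\prod_aZ_b[u](y^a).$$

The same bound holds for $X\notin\mathcal O$, because $Z_b[u]\ge e^{-\beta P}$.

The matrices $\Xi O$ and $\Xi$ have the same law, and $\mathbb E\|\Xi\|=O(\sqrt N)$. Jensen's inequality in $O$ hence gives

$$\mathbb E\ln Z_{q,b}\le\ell\,\mathbb E\ln Z_b[u]+o(\ell N).$$

Finally, $\int|u-u_0|\le3\beta\rho$, so Lemma 1 yields (S6). ∎

### B. Arbitrary weights

Fix a small $\rho>0$. We choose further constants in the following order:

- $B\equiv\lceil1/\rho\rceil$ and $\lambda\equiv\rho^{-2}$;
- a small $\kappa>0$ with $\kappa\ln(1/\kappa)\le\rho^4$;
- a mesh $h$ with $1/h\in\mathbb N$ and $(B+1)h\sqrt{8/\kappa}\le\rho$;
- a large integer $L\ge\rho^{-6}$, fixed in step 4 in terms of these constants, $\alpha$ and $\beta$.

We need a counting fact. For $n\ge k$, any $n$ affine functions on $\mathbb R^k$ produce at most $(2en/k)^k$ vectors of signs in $\{-,0,+\}$. Summing over supports gives the following statement for small $\kappa'$. As $s$ ranges over vectors with at most $\kappa'N$ nonzero entries, $jP$ affine functions of $s$ produce at most

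$$\exp\big(c\,\kappa'N\ln(j/\kappa')\big)\tag{S7}$$

vectors of signs.

The Vapnik–Chervonenkis inequality [21] states that, for a class of events with growth function $\Pi$, some empirical frequency over $P$ samples deviates from its probability by more than $\varepsilon$ with probability at most $4\Pi(2P)e^{-P\varepsilon^2/8}$. Together with the counting fact, it shows that typical samples satisfy

$$\frac1P\#\{\mu:|\xi^\mu\!\cdot d|\le a\}\le{\rm Prob}_\xi(|\xi\cdot d|\le a)+c\rho^2\tag{S8}$$

for all $a\ge0$ and all $d$ with at most $4\kappa N$ nonzero entries.

We now fix $\Xi$ such that $\|\Xi\|\le c\sqrt N$, (S8) holds, and Lemma 2 holds with $M=\lceil2L/h+1+2L\sqrt{8/\kappa}\,\rceil$. We also fix an arbitrary $\theta$. All error terms below are uniform in $\theta$.

**Step 1: a law that is stable under conditioning.** On the set of all laws of $(y,\omega)$, including those with non-uniform labels, consider

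$$J(p)\equiv K(p)+\beta\langle e_\theta\rangle+\lambda U(p).$$

It suffices to show that $\inf J\ge N(\phi_N-c\rho)$ for large $N$. Constant weights and uniform labels give $\inf J\le\beta P/2$. From now on, $p$ is a law with $J(p)\le\inf J+1$. In particular, $U(p)\le c\rho^2N$.

Let $T$ be a function of $(y,\omega)$ with finitely many values, and let $p^T$ be the conditional law. The chain rule gives

$$\mathbb E_TK(p^T)=K(p)+S(T)-\sum_nI(\omega_n\!:\!T),\qquad\mathbb E_TU(p^T)\le U(p)+S(T).\tag{S9}$$

Since $J(p^T)\ge J(p)-1$, we obtain

$$\sum_nI(\omega_n\!:\!T)\le1+(1+\lambda)S(T).\tag{S10}$$

This step is a variant of the entropy-increment argument behind regularity lemmas [22].

Now let $F=\sum_nF_n(\omega_n)$ with $0\le F_n\le1$, and take $T=\mathbf 1\{F>\langle F\rangle\}$. Pinsker's inequality and (S10) give

$$\langle|F-\langle F\rangle|\rangle\le\sqrt{(2+\lambda)N}.\tag{S11}$$

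Applying (S11) twice, sums $\sum_nF_n(\omega_n,\omega_n')$ over two independent copies obey the same bound up to a factor of two.

**Step 2: centring and scaling.** Shift each weight so that its median is zero, and absorb the shift in $\theta$. Let

$$R\equiv\inf\Big\{r\ge0:\ \sum_np(|\omega_n|>r)\le\kappa N\Big\}.$$

If $R>0$, we rescale $\omega$ and $\theta$ so that $R=1$. Then

$$\sum_np(|\omega_n|>1)\le\kappa N\le\sum_np(|\omega_n|\ge1).\tag{S12}$$

These operations preserve $J$ and (S10). There are two cases to consider.

**Step 3: dominant sparse weights learn nothing.** Suppose that $R=0$, or that $R=1$ and $\sum_np(|\omega_n|>L)>N/L$. Write $\omega=x+s$, where $x$ is $\omega$ clipped entrywise to $[-R,R]$. By (S11), $s$ has at most $2\kappa N$ nonzero entries with probability $1-o(1)$.

On this event, (S7) confines $\tilde\sigma\equiv{\rm sgn}(\mathcal A(s)+\theta)$ to a set of at most $e^{c\rho^4N}$ vectors. Under uniform labels, $y\cdot\tilde\sigma$ is sub-Gaussian with variance proxy $P$ for each fixed $\tilde\sigma$. The variational principle therefore gives

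$$\langle y\cdot\tilde\sigma\rangle\le\sqrt{2P\,[U(p)+c\rho^4N]}+o(N)\le c\rho N.\tag{S13}$$

If $R=0$, then $\tilde\sigma$ is the prediction itself. If $R=1$, all but $cN/B^2$ samples have $|\mathcal A^\mu(x)|\le B$. For these samples, the prediction equals $\tilde\sigma^\mu$ unless $\mu$ belongs to

$$\mathcal N\equiv\{\mu:|\mathcal A^\mu(s)+\theta^\mu|\le B\}.$$

To bound the size of $\mathcal N$, take an independent copy $\omega'$ and put $d=s-s'$. Since the medians vanish, the mean number of entries with $|d_n|\ge L/2$ is at least $N/(2L)$. By (S11), with probability $1-o(1)$ there are at least $N/(4L)$ such entries, and at most $4\kappa N$ nonzero ones.

The Littlewood–Offord inequality of Erdős [23] states that if $k$ entries satisfy $|d_n|\ge L/2$, then $\xi\cdot d$ lies in a given half-open interval of length $L$ with probability at most $k^{-1/2}$. Therefore

$${\rm Prob}_\xi\big(|\xi\cdot d|\le2B\sqrt N\big)\le8B/\sqrt L+o(1).$$

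Every $\mu\in\mathcal N\cap\mathcal N'$ has $|\xi^\mu\cdot d|\le2B\sqrt N$. Using the Cauchy–Schwarz inequality and (S8), we find

$$\frac{\langle|\mathcal N|\rangle^2}P\le\sum_\mu p(\mu\in\mathcal N)^2=\langle|\mathcal N\cap\mathcal N'|\rangle\le c\rho^2P.$$

Together with (S13), this shows that $\langle e_\theta\rangle\ge P/2-c\rho N$. Hence $J(p)\ge N(\phi_N-c\rho)$ in this case.

**Step 4: otherwise, the law is a mixture of regular laws.** Suppose now that $R=1$ and $\sum_np(|\omega_n|>L)\le N/L$. This time, let $x$ be $\omega$ clipped to $[-L,L]$, and let $s=\omega-x$. Outside an exceptional event of probability $o(1)$, $s$ has at most $2N/L$ nonzero entries.

Let $\hat x$ be $x$ rounded towards zero to multiples of $h$. Let $\hat b$ be $\mathcal A(s)+\theta$, clipped to $[-BL,BL]$ and rounded in the same way. On the exceptional event we set $\hat b=0$. By (S7),

$$S(\hat b)\le cNL^{-1}\ln(BL^2/h).$$

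We next remove correlations by pinning a few weights [24]. For independent uniform indices $n_0,\dots,n_k$, the chain rule gives

$$\sum_{i=1}^k\mathbb E\,I\big(\hat x_{n_0}\!:\!\hat x_{n_i}\,\big|\,\hat b,\hat x_{n_1},\dots,\hat x_{n_{i-1}}\big)\le\ln M.$$

Take $k=\lfloor\sqrt N\rfloor$. There is then a set $\mathcal S$ of at most $\sqrt N$ indices such that $T\equiv(\hat b,\hat x_{\mathcal S})$ satisfies

$$\sum_{n\ne n'}I(\hat x_n\!:\!\hat x_{n'}|T)=O(N^{3/2}).\tag{S14}$$

Since $S(T)\le S(\hat b)+\sqrt N\ln M$, we can fix $L$ so large that $1+(1+\lambda)S(T)\le\rho^2\kappa^2N$ for large $N$.

By (S10) and Pinsker's inequality, the total variation distances between $p_n^T$ and $p_n$ sum on average to at most $\rho\kappa N$. We call a value of $T$ *good* if this sum is at most $\kappa N/8$ and the pairwise informations of $\hat x$ under $p^T$ sum to at most $N^{7/4}$. By Markov's inequality and (S14), $T$ is good with probability at least $1-8\rho-o(1)$.

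Conditioning on a good value cannot freeze the weights. Indeed, (S12) and the vanishing medians imply that two independent copies drawn from $p$ satisfy $\sum_n{\rm Prob}(|\hat x_n-\hat x_n'|\ge1)\ge\kappa N/2$. For two copies drawn from $p^T$, this sum is still at least $\kappa N/4$. Therefore

$$v\equiv\frac1N\sum_n{\rm Var}(\hat x_n|T)\ge\kappa/8.$$

For good $T$, we put

$$z\equiv\frac{\hat x-\langle\hat x\rangle_T}{\sqrt v},\qquad b\equiv\frac{\hat b+\mathcal A(\langle\hat x\rangle_T)}{\sqrt v}.$$

Given $T$, the vector $b$ is deterministic and lies in $[-N,N]^P$. The conditional law $\pi^T$ of $(y,z)$ is regular, with $K(\pi^T)\le K(p^T)$ and $U(\pi^T)=U(p^T)$.

It remains to compare the errors. All but $cN/B^2$ samples satisfy both $|\mathcal A^\mu(x)|\le BL$ and $|\mathcal A^\mu(x-\hat x)|\le Bh$. Consider such a sample that is classified correctly by $\omega$, outside the exceptional event. Clipping $\mathcal A^\mu(s)+\theta^\mu$ preserves the inequality $y^\mu(\mathcal A^\mu(x)+\mathcal A^\mu(s)+\theta^\mu)\ge0$. After rounding,

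$$y^\mu(\mathcal A^\mu(z)+b^\mu)=\frac{y^\mu(\mathcal A^\mu(\hat x)+\hat b^\mu)}{\sqrt v}\ge-(B+1)h\sqrt{8/\kappa}\ge-\rho.$$

Thus $\tilde e\le e_\theta+c\rho^2N$ outside the exceptional event.

We now average (S5) over the good values of $T$. Using (S9), the concavity of the square root and $\phi_N\le\alpha\beta/2$, we obtain

$$K(p)+S(T)+\beta\langle e_\theta\rangle\ge N\phi_N-c\rho N-\beta\sqrt{P\,[U(p)+S(T)]/2}.$$

Both $U(p)$ and $S(T)$ are at most $c\rho^2N$, so $J(p)\ge N(\phi_N-c\rho)$ in this case too. Since $\rho$ was arbitrary, the Proposition follows. ∎

## IV. Optimal protocols

### A. A bound on the dissipation

Let $\gamma_\Omega$ be the law of $N$ independent centred Gaussian weights of variance $\Omega^2$. Let $V(\omega)$ be a smooth, label-dependent loss with Lipschitz constant $\Gamma$. We first apply (10), and then, for $\tau\le t\le2\tau$, the force $F=-\omega/\Omega^2-(t/\tau-1)\nabla V$.

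Suppose that the instantaneous equilibria $\pi_t\propto\gamma_\Omega\,e^{-(t/\tau-1)V}$ obey the logarithmic Sobolev inequality

$$D(p\|\pi_t)\le\frac\Lambda2\int p\,|\nabla\ln(p/\pi_t)|^2.$$

This holds with $\Lambda=\Omega^2$ if $V$ is convex, by the Bakry–Émery criterion. It holds with $\Lambda=\Omega^2e^{\beta P}$ if $0\le V\le\beta P$, by the Holley–Stroock perturbation bound [25]. We claim that at the final time

$$\mathcal C+\langle V\rangle\le-\mathbb E_y\ln\int\gamma_\Omega\,e^{-V}+\frac{N\Omega^2+\Gamma^2\Lambda^2}\tau.\tag{S15}$$

During the first stage, the law of the weights is exactly $\gamma_{r(t)}$ and the mean local velocity is $\dot r\,\omega/r$. The entropy produced is $N(\Omega-1)^2/\tau$.

During the second stage, fix the labels and let $p_t$ be the law of the weights. The rate of entropy production is $\dot\Sigma=\int p_t|\nabla\ln(p_t/\pi_t)|^2$. Herbst's argument [25] gives

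$$|\langle V\rangle_{p_t}-\langle V\rangle_{\pi_t}|\le\Gamma\sqrt{2\Lambda D(p_t\|\pi_t)}\le\Gamma\Lambda\,\dot\Sigma^{1/2}.$$

Therefore

$$\partial_tD(p_t\|\pi_t)=-\dot\Sigma+\frac{\langle V\rangle_{p_t}-\langle V\rangle_{\pi_t}}\tau\le-\frac{\dot\Sigma}2+\frac{\Gamma^2\Lambda^2}{2\tau^2}.$$

Since $p_\tau=\pi_\tau$, the entropy produced in this stage and the final relative entropy add up to at most $\Gamma^2\Lambda^2/\tau$. Finally, we have $K\le\mathbb E_yD(p_{2\tau}\|\gamma_\Omega)$ and

$$D(p_{2\tau}\|\gamma_\Omega)+\langle V\rangle=D(p_{2\tau}\|\pi_{2\tau})-\ln\int\gamma_\Omega\,e^{-V}.$$

Together with (S3), this proves (S15).

### B. The upper bound in Theorem 1

Choose a smooth increasing function $u$ that equals $-\beta$ on $(-\infty,\rho]$ and $0$ on $[2\rho,\infty)$. Let $V=-\sum_\mu u(y^\mu\mathcal A^\mu/\Omega)$. By (1), $\beta\mathcal E\le\langle V\rangle+\beta Pe^{-\Omega\rho}$.

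We take $\Omega$ so large that $e^{-\Omega\rho}\le\rho$, and then $\tau$ large at fixed $N$. By (S15), it suffices to show that for typical samples

$$\mathbb E_y\ln\int\gamma_1(d\omega)\,e^{\sum_\mu u(y^\mu\mathcal A^\mu(\omega))}\ge-N(\phi_N+c\rho)-o(N).\tag{S16}$$

At least half of the Gaussian measure lies within a distance $N^{1/4}$ of the sphere of radius $\sqrt N$. Since $\|\Xi\|\le c\sqrt N$, projecting these points onto the sphere changes the exponent by $o(N)$. We may therefore integrate over the sphere instead.

We then restrict the integral to $\max_n|\omega_n|\le\ln N$, which only lowers it. Bounded differences in the rows and Lindeberg's replacement let us pass to the average over Gaussian samples, with an error $o(N)$.

For Gaussian samples, the averaged Gibbs measure is uniform by rotation invariance. The restriction removes a fraction $o(1)$ of the sphere. With probability $1-o(1)$, it thus removes at most half of the partition function, and it never lowers its logarithm by more than $\beta P+\ln2$. Lifting the restriction hence changes the mean by $o(N)$. Lemma 1(a) now gives (S16), which completes the proof of Theorem 1. ∎

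### C. The perceptron rule

The force (11) derives from the convex loss

$$V=\nu\sum_\mu\ln\big(1+e^{-y^\mu\mathcal A^\mu}\big).$$

For this loss, $\nu\mathcal E\le\langle V\rangle$, $\Lambda=\Omega^2$ and $\Gamma\le c\nu\sqrt N$.

Let $\alpha<2$. The function $G(\alpha,k)$ is a supremum of convex functions of $k$, and it is finite for small $k$. We can therefore choose $k>0$ within the range of (S1) such that $G(\alpha,k)\le G(\alpha)+\delta/4$.

Consider weights with $|\omega|\ge\Omega\sqrt N/2$ whose direction has margin at least $k$ on all samples. They have $\gamma_\Omega$-measure at least $\Theta(k)/2$, and they satisfy $V\le\nu Pe^{-\Omega k/2}$. Hence

$$-\ln\int\gamma_\Omega\,e^{-V}\le-\ln\Theta(k)+\ln2+\nu Pe^{-\Omega k/2}.$$

For every choice of labels, Jensen's inequality also bounds the left-hand side by $\nu P(\ln2+\Omega)$. By (S1) and Markov's inequality, for typical samples only a fraction $o(1)$ of the label vectors has $-\ln\Theta(k)>N[G(\alpha,k)+\delta/4]$. Equation (S15) thus gives

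$$\frac{\mathcal C+\nu\mathcal E}N\le G(\alpha)+\frac\delta2+\nu\alpha e^{-\Omega k/2}+\frac{\Omega^2+c\nu^2\Omega^4}\tau+o(1).$$

We choose $\nu=2[G(\alpha)+\delta]/(\alpha\epsilon)$, then $\Omega$ large, and then $\tau$ large, so that the right-hand side is at most $G(\alpha)+\delta$. None of these choices depends on $N$. Since $\mathcal C$ and $\mathcal E$ are nonnegative, Theorem 2(b) follows. ∎

## V. Evaluating the bound

### A. The limit of vanishing error

**Lemma 3.** *For $\alpha<2$ and $\delta>0$, there is a $\beta$ such that $\liminf_N\phi_N(\beta)\ge G(\alpha)-\delta$.*

*Proof.* Here constants depend only on $\alpha$. Let $\mathsf G$ be the matrix with rows $g^\mu/\sqrt N$. For a set $\mathcal S$ of samples, define

$$\Theta_{\mathcal S}\equiv\gamma_1\{w:(\mathsf Gw)^\mu\ge0\text{ for all }\mu\notin\mathcal S\}.$$

This set is a cone, so $\Theta_{\mathcal S}$ is also the fraction of the sphere that it occupies. In particular, $\Theta_\emptyset$ is Gardner's volume.

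Fix a small $\rho>0$. Take $k=\lfloor\epsilon P\rfloor$ with $\epsilon>0$ so small that $\binom Pk2^k\le e^{\rho^2N/16}$. The integral in (6) is at most

$$e^{-\beta\epsilon P}+\sum_{|\mathcal S|=k}\Theta_{\mathcal S}.\tag{S17}$$

We first show that the violated constraints are violated only slightly. At least half of each cone's measure lies in the ball $|w|^2\le2N$. The rows $\mathsf G_{\mathcal S}$ indexed by $\mathcal S$ are independent of this cone. For fixed $w$ in the ball, a chi-squared tail bound gives

$${\rm Prob}\big(|\mathsf G_{\mathcal S}w|>\rho\sqrt N\big)\le2^{k/2}e^{-\rho^2N/8}.$$

We apply Markov's inequality and a union bound over $\mathcal S$. With probability $1-o(1)$, at least a quarter of every $\Theta_{\mathcal S}$ then comes from points of the ball with $|\mathsf G_{\mathcal S}w|\le\rho\sqrt N$.

Each such point belongs to a set

$$E_v\equiv\{w:\ |w|^2\le2N,\ \mathsf Gw\ge-v\},$$

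where $v$ is a vector of nonnegative integers, supported on $\mathcal S$, with $|v|\le2\rho\sqrt N$. For each $\mathcal S$ there are at most $2^{k+4\rho^2N}$ such vectors.

Next, we repair the violations by a short translation. Gordon's inequality [26] states that, for a closed subset $\mathcal T$ of the unit sphere in $\mathbb R^P$ and a standard Gaussian vector $g\in\mathbb R^P$,

$$\sqrt N\,\mathbb E\min_{x\in\mathcal T}|\mathsf G^Tx|\ge\sqrt{N-1}-\mathbb E\max_{x\in\mathcal T}g\cdot x.$$

For the nonnegative unit vectors, the last term is at most $\sqrt{P/2}$. By Gaussian concentration, with probability $1-o(1)$ all $x\ge0$ therefore satisfy $|\mathsf G^Tx|\ge c_0|x|$, where $c_0\equiv(1-\sqrt{\alpha/2})/2>0$.

By the minimax theorem, every $v$ then admits a vector $d$ with $\mathsf Gd\ge v$ and $|d|\le|v|/c_0$. The translate $E_v+d$ consists of exact solutions. Comparing Gaussian densities yields

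$$\gamma_1(E_v)\le e^{\sqrt{2N}|d|+|d|^2/2}\,\Theta_\emptyset\le e^{c\rho N}\Theta_\emptyset.$$

The sum in (S17) is hence at most $e^{c\rho N}\Theta_\emptyset$ with probability $1-o(1)$. We choose $\beta>G(\alpha)/(\alpha\epsilon)$ and apply (S1). Since the integral in (6) never exceeds one, $\liminf_N\phi_N(\beta)\ge G(\alpha)-c\rho$. ∎

Theorem 1 gives $\mathcal C\ge N\phi_N(\beta)-\beta\mathcal E-o(N)$. Choosing $\beta$ from Lemma 3 and then $\epsilon$ small proves Theorem 2(a) for $\mathcal E\le\epsilon P$. For $\alpha\ge2$, we use that $\phi_N$ increases with $P$ and that $G$ diverges at $\alpha=2$ by (13).

Suppose instead that $\mathcal I\ge(1-\epsilon)P\ln2$. For an unbiased label,

$$\min\{p(\sigma^\mu\ne y^\mu),\,p(\sigma^\mu=y^\mu)\}\le\frac{S(y^\mu|\sigma^\mu)}{2\ln2}.$$

We reverse the sign of $y^\mu$ for each sample whose error probability exceeds $1/2$. This leaves $K$ and $U$ unchanged and gives $\mathcal E\le\epsilon P/2$. The Proposition applies to the new law, which completes the proof of Theorem 2. ∎

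### B. Derivation of inequality (8)

We add the Gaussian samples in (6) one by one. Let $\langle\cdot\rangle_j$ be the Gibbs average with $j$ samples, and put $q_j\equiv\mathbb E|\langle w\rangle_j|^2\in[0,1]$. For the next sample $g$, define

$$Y\equiv\langle{\rm sgn}(g\cdot w)\rangle_j,\qquad m\equiv\langle g\cdot w\rangle_j,\qquad n\equiv\langle|g\cdot w|\rangle_j.$$

Averaging over $g$ gives $\mathbb E_g[Yg]=\sqrt{2/\pi}\,\langle w\rangle_j$. Hence $\mathbb E[mY]=\sqrt{2/\pi}\,q_j$, and Bessel's inequality gives $\mathbb EY^2\ge2q_j/\pi$.

The new sample multiplies the partition function by $\frac12(1+e^{-\beta})(1+\chi Y)$, where $\chi=\tanh(\beta/2)$. Since $Y$ is odd in $g$,

$$\mathbb E\ln(1+\chi Y)=\tfrac12\mathbb E\ln(1-\chi^2Y^2)\le-\chi^2q_j/\pi.$$

Summing over the samples, we obtain

$$N\phi_N\ge-P\ln\frac{1+e^{-\beta}}2+\frac{\chi^2}\pi\sum_{j<P}q_j.\tag{S18}$$

To bound the overlaps from below, we symmetrise in $g$ once more and use $n\ge mY$:

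$$\mathbb E\langle g\cdot w\rangle_{j+1}=\mathbb E\,\frac{m+\chi n}{1+\chi Y}=\chi\,\mathbb E\,\frac{n-mY}{1-\chi^2Y^2}\ge\chi\sqrt{2/\pi}\,(1-q_j).$$

The samples are exchangeable, so the Cauchy–Schwarz inequality gives

$$j\chi\sqrt{2/\pi}\,(1-q_{j-1})\le\mathbb E\Big[\langle w\rangle_j\cdot\sum_{i\le j}g^i\Big]\le\sqrt{q_j\,jN}.$$

With $a_j\equiv2\chi^2j/(\pi N)$, this implies $q_j+2a_jq_{j-1}\ge a_j$. We divide by $1+2a_j$ and sum by parts, using that $a_j$ is monotone. The result is

$$\sum_{j<P}q_j\ge\sum_{j\le P}\frac{a_j}{1+2a_j}-O(1).$$

Converting the sum to an integral, the last term of (S18) is at least $N[x-\ln(1+x)]/8-O(1)$, where $x=4\alpha\chi^2/\pi$.

Finally, we choose $\beta=\ln[(1-\epsilon)/\epsilon]$. Then $\chi=1-2\epsilon$ and

$$-\ln\frac{1+e^{-\beta}}2-\beta\epsilon=\ln2-S(\epsilon).$$

Inserting (S18) into Theorem 1 proves (8). ∎
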